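# Posterior Concentration Rates for Exponential Families When the Density Has Zeros or Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study priors under which the logarithm of a density on the $d$-dimensional torus is a finite wavelet sum, while the true density $f_0$ may vanish or be unbounded. Suppose that $f_0=|u|^a$, where $a\ge1$ and $u$ lies in a Besov ball $\mathcal B^\gamma_{p,\infty}(R)$, with $0<p\le\infty$ and with $\gamma>d(1/p-1/a)_+$ below the order of the wavelets. If $d\ge2$, suppose also that $\gamma<\frac d{d-1}(1+\frac1a)$. We give one prior, depending on none of $n,a,\gamma,p,R$, whose posterior concentrates in Hellinger distance at a rate that has no logarithmic factor and is minimax for $R$ large enough. For $a\le2$, the threshold in dimension $d\ge2$ is sharp for this prior. In dimension one, we show that the adaptive random truncation priors of Rivoirard and Rousseau are limited to the rate $n^{-3/8}$, up to logarithms, at the density $2\sin^2(2\pi x)$.

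**Keywords:** Bayesian nonparametrics, adaptation, vanishing and unbounded densities, wavelet trees, Besov balls

## 1 Introduction

A common way to put a prior on densities is to exponentiate a random series and normalize it. The frequentist theory of these priors, like the approximation theory of Barron and Sheu (1991), usually starts from a smooth and bounded $\log f_0$. This excludes a density with a single zero, a gap in its support, or an integrable pole. In this paper we determine rates of concentration without that assumption.

We observe a sample $X^n=(X_1,\dots,X_n)$ from a density $f_0$ on $[0,1)^d$. Functions on this cube are extended periodically. For bounded $W$ we write
$$f_W=e^W\Big/\int_{[0,1)^d}e^W .$$

Our starting point is Theorem 2.1 of Rivoirard and Rousseau (2012). There $d=1$, $W$ is a randomly truncated Fourier or wavelet series, and $\log f_0$ is bounded and lies in a Besov ball with $p\ge2$ and $\gamma>1/2$. The best adaptive Hellinger rate in that theorem is $(\log n/n)^{\gamma/(2\gamma+1)}$, and the $\ell_2$ rate for the coefficients is $\log n$ times larger.

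Later work has sharpened this result in several ways. Gao and Zhou (2016) removed the logarithm over Sobolev balls of log-densities with smoothness above $1/2$. Giordano (2023) treated spatially inhomogeneous densities. Castillo (2014), Naulet (2022) and Dolera et al. (2026) obtained rates in stronger norms. In all these density estimation results, $f_0$ is bounded away from zero and infinity. The closest work allowing zeros that we know is Norets and Stenborg Petterson (2026), who use squared polynomial series. Their adaptive rate is exact under positivity, and loses a logarithm over classes of bounded nonnegative root densities. On the frequentist side, Birgé (1986) showed that zeros change the Hellinger rate for smooth densities, and Sart (2024) studies Besov conditions on $\sqrt{f_0}$.

We consider all densities $|u|^a$ with $u$ in a Besov ball. The case $a=1$ covers Besov densities, and the case $a=2$ covers densities with a Besov square root. The logarithm of such a density can equal $-\infty$ on an arbitrary closed set with nonempty complement, so one cannot proceed by truncating its expansion. Our main tool, Proposition 3.1, instead builds an approximation by gluing local logarithms along a tree.

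Section 2 states the results, Sections 3 and 4 prove them, and Section 5 discusses them. The Appendix contains the approximation theory and the auxiliary results.

**Notation.** We write $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$, $K(f,f')=\int f\log(f/f')$ and $V(f,f')=\int f\log^2(f/f')$. Prior probability is $\mathbb P^\pi$, and $\mathbb E_0$ is expectation under $f_0$.

A *cube* is a set $I=x_I+2^{-j}[0,1)^d$ with level $j=j(I)\ge0$ and $x_I\in2^{-j}\mathbb Z^d$. Its side is $|I|=2^{-j}$ and its parent is $I^-$. Let $\mathcal D_j$ be the set of cubes of level $j$ inside the root $I_0=[0,1)^d$, and let $\mathcal D=\bigcup_j\mathcal D_j$. Subsets of $\mathcal D$ and families indexed by $\mathcal D$ are extended periodically, but cardinalities are counted in $\mathcal D$. A *tree* is a nonempty finite subset of $\mathcal D$ closed under taking parents.

Fix an integer $r\ge1$, and let $\mathcal P$ be the space of polynomials of degree at most $r$. We use a compactly supported, Lipschitz, orthonormal tensor product wavelet system. Its scaling function is $\varphi^0$, and its wavelets $\varphi^\iota$, $1\le\iota<2^d$, are orthogonal to $\mathcal P$. Daubechies wavelets of high enough order qualify. Put
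$$\varphi^\iota_I(x)=\varphi^\iota\Big(\frac{x-x_I}{|I|}\Big),\qquad\psi^\iota_I=\sum_{k\in\mathbb Z^d}\varphi_I^\iota(\cdot+k).$$
The functions $1$ and $|I|^{-d/2}\psi_I^\iota$, for $I\in\mathcal D$ and $\iota\ge1$, form an orthonormal basis of $\mathbb L_2(I_0)$.

To define Besov balls, fix a second such system $\tilde\psi$, of class $C^{r+1}$. Then $u=u_0+\sum u_I^\iota\tilde\psi_I^\iota$ belongs to $\mathcal B^\gamma_{p,\infty}(R)$ if, with $|u_I|=\max_\iota|u_I^\iota|$,
$$|u_0|\le R,\qquad\Big(2^{-jd}\sum_{I\in\mathcal D_j}|u_I|^p\Big)^{1/p}\le R2^{-j\gamma}\quad(j\ge0).$$
For $p=\infty$ the mean is replaced by a maximum. Balls with a finite third index are contained in these.

## 2 Prior models and concentration rates

Let $g$ be a density on $\mathbb R$ such that, for some positive constants,
$$A_*e^{-\tilde c_*|x|^{p_*}}\le g(x)\le B_*e^{-c_*|x|^{p_*}}.$$

**[Case (T)]** Assume $p_*>d$, which allows a Gaussian $g$ when $d=1$. Fix $0<\varpi<2^{-d}$.

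- Draw a tree $T$ by starting from $I_0$ and keeping each child of a kept cube independently with probability $\varpi$. This tree is almost surely finite.
- Draw independent standard Laplace variables $\zeta_I$. Set $Z_I=\sum_{J\in\mathcal D,\,J\supset I}\zeta_J$ and $\sigma_I=e^{-|Z_I|}$.
- Draw independent variables $\xi_I^\iota$ with density $g$.

The three draws are independent. The prior is the law of $f_W$, where
$$W=\sum_{I\in T}\sum_{\iota\ge1}\vartheta_I^\iota\psi_I^\iota,\qquad\vartheta_I^\iota=\sigma_I\xi_I^\iota.\tag{1}$$

Galton–Watson wavelet trees were used by Castillo and Ročková (2021), and cascades of random scales by Wainwright et al. (2001). Here the cascade lets the precision of the coefficients vary in space, since less precision is needed where $f_0$ is small.

For $a\ge1$, define
$$\mathcal C(a,\gamma,p,R)=\big\{|u|^a:\ u\in\mathcal B^\gamma_{p,\infty}(R),\ \|u\|_a=1\big\}$$
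and
$$\alpha=\gamma\min\Big(1,\frac a2\Big),\qquad\epsilon_n=n^{-\alpha/(2\alpha+d)},\qquad\gamma^*=\frac d{d-1}\Big(1+\frac1a\Big),$$
with $\gamma^*=\infty$ when $d=1$.

**Theorem 2.1.** *Let $a\ge1$, $0<p\le\infty$, $R>0$ and*
$$d\,(1/p-1/a)_+<\gamma<\min(r+1,\gamma^*).\tag{2}$$
*For the prior (T), there is a constant $M$ such that*
$$\sup_{f_0\in\mathcal C(a,\gamma,p,R)}\mathbb E_0\,\mathbb P^\pi\big\{h(f_0,f)>M\epsilon_n\ \text{ or }\ \#T>Mn\epsilon_n^2\ \big|\ X^n\big\}\to0.$$
*If $R$ is large enough, every estimator $\hat f$ satisfies $\sup_{f_0}\mathbb E_0h^2(f_0,\hat f)\ge c\epsilon_n^2$ on this class for large $n$, with $c>0$.*

The lower bound on $\gamma$ in (2) is the condition for compact embedding of the Besov space in $\mathbb L_a$. For $\gamma\le d/p$ the densities may be unbounded.

When $d=1$, $p\ge2$ and $\gamma>1/2$, the space $\mathcal B^\gamma_{p,\infty}$ is a Banach algebra. A bound on the norm of $\log f_0$ therefore gives a bound on the norm of $\sqrt{f_0}$. Thus each wavelet class of Rivoirard and Rousseau is contained in some $\mathcal C(2,\gamma,p,R')$, where our rate is $n^{-\gamma/(2\gamma+1)}$. Theorem 2.1 also covers the range $p<2$, which they left open.

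A small change to the prior improves their $\ell_2$ statement too.

**Corollary 2.1.** *Fix $\eta>0$ and condition the prior (T) on $\|W\|_\infty\le\log^{1+\eta}(1+\#T)$. Theorem 2.1 remains true. If in addition $f_0\ge c_0>0$, then for some $M$,*
$$\mathbb E_0\,\mathbb P^\pi\big\{\|\log f-\log f_0\|_2>M(\log n)^{1+\eta}\epsilon_n\ \big|\ X^n\big\}\to0.$$

This norm dominates the $\ell_2$ distance between the orthonormal coefficients. The power of $\log n$ in the earlier bound exceeds $5/4$.

The next two results involve the density
$$f_*(x)=c_a|\sin(2\pi x_1)|^a,$$
where $c_a$ is the normalizing constant. For all $p$ and all $\gamma<r+1$, it belongs to $\mathcal C(a,\gamma,p,R)$ for some $R$.

**Theorem 2.2.** *Let $d\ge2$, $1\le a\le2$, $r+1>\gamma^*$ and $f_0=f_*$. For the prior (T) and every $\eta>0$,*
$$\mathbb E_0\,\mathbb P^\pi\Big\{n^{-\frac{a+1}{2(a+d)}-\eta}\le h(f_*,f)\le n^{-\frac{a+1}{2(a+d)}+\eta}\ \Big|\ X^n\Big\}\to1.$$

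The exponent $\frac{a+1}{2(a+d)}$ is that of $\epsilon_n$ at $\gamma=\gamma^*$. So the concentration statement of Theorem 2.1 fails for $\gamma^*<\gamma<r+1$ and $R$ large.

We finally consider the random truncation priors of Rivoirard and Rousseau.

**[Case (PH)]** Let $d=1$, $p_*>0$ and $\beta\ge0$. Let $(\phi_\lambda)_{\lambda\ge0}$ be the Fourier basis or the orthonormal wavelet basis, ordered by frequency or level, with $\phi_0=1$. Draw $k$ with probability between $e^{-c_1kL(k)}$ and $e^{-c_2kL(k)}$ for large $k$, where $L=1$ or $L=\log$. Set $W=\sum_{\lambda=1}^k\theta_\lambda\phi_\lambda$, where the variables $\lambda^\beta\theta_\lambda$ are independent with density $g$.

**Theorem 2.3.** *Consider the prior (PH), and let $1\le a\le2$.*

*(i) If $\beta\le\min(1,1/2+1/p_*)$ and $f_0=f_*$, then*
$$\mathbb E_0\,\mathbb P^\pi\big\{h(f_*,f)\le n^{-\frac{a+1}{2a+4}}(\log n)^{-4}\ \big|\ X^n\big\}\to0.$$

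*(ii) If $\beta<\min(1/2,1/p_*)$, $p\ge a$ and $0<\gamma<1+1/a$, then for some $M$,*
$$\sup_{f_0\in\mathcal C(a,\gamma,p,R)}\mathbb E_0\,\mathbb P^\pi\Big\{h(f_0,f)>M\sqrt{\frac{\log n}{L(n)}}\Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+1}}\ \Big|\ X^n\Big\}\to0.$$

Part (i) covers the whole range of $\beta$ in Corollary 2.1 of Rivoirard and Rousseau. It shows that those priors cannot attain the rates of Theorem 2.1 for $\gamma>1+1/a$. Part (ii) requires more slowly decreasing variances than they use. For such variances, the two exponents meet at $\gamma=1+1/a$.

## 3 Proof of Theorem 2.1

Constants $c,C$ may change from line to line. They may depend on the prior, the wavelets and $(a,\gamma,p,R,d)$, but not on $n$, the resolution or $f_0$. We verify conditions (A), (B) and (C) of Theorem 6.1 in the Appendix. The minimax lower bound is proved in Section 6.5.

We first attach a partition to a set of cubes. Fix an integer $\Lambda\ge1$ such that all the $\varphi^\iota$ vanish outside $(-\Lambda,\Lambda)^d$. Put
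$$I^\circ=x_I+|I|[-\Lambda,\Lambda)^d,\qquad I^*=x_I+|I|[-3\Lambda,3\Lambda]^d.$$
The triangle inequality gives
$$I^\circ\cap J^\circ\ne\emptyset\ \text{ and }\ |J|<|I|\quad\Longrightarrow\quad J^*\subset I^*.\tag{3}$$

**Lemma 3.1.** *Let $S\subset\mathcal D$ be finite and nonempty. Then $\bar S=\{I:J^*\subset I^*\text{ for some }J\in S\}$ is a tree, and $\#\bar S\le C\#S$ if $S$ is a tree. There is a partition $\mathcal L$ of $I_0$ into at most $C\#\bar S$ cubes with the following property. If $x\in I\in\mathcal L$, then among the cubes $J$ with $x\in J^\circ$:*

- *none of level at least $j(I)$ belongs to $\bar S$;*
- *at least one of level $j(I)-1$ belongs to $\bar S$;*
- *all those of level at most $j(I)-2$ belong to $\bar S$.*

*Proof.* By (3), if $J\in\bar S$, $|I|>|J|$ and $I^\circ\cap J^\circ\ne\emptyset$, then $I\in\bar S$. In particular $\bar S$ is a tree. If $J^*\subset I^*$, the ancestor of $J$ at level $j(I)$ lies within distance $C|I|$ of $I$. This gives the bound on $\#\bar S$ when $S$ is a tree.

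Let $j(x)\ge1$ be the first level at which no $J\in\bar S$ has $x\in J^\circ$. Let $I(x)$ be the cube of that level containing $x$. Each $J^\circ$ is a union of cubes of level $j(J)$, so $j(\cdot)$ is constant on $I(x)$. Hence the cubes $I(x)$ form a partition. The three properties follow from the definition of $j(x)$ and the first sentence of the proof. The second property bounds $\#\mathcal L$. ∎

Let $\mathbb V$ be the span of the restrictions to $I_0$ of the integer translates of $\varphi^0$. It is a finite dimensional space of bounded functions, and it contains the constants. Suppose $W$ is as in (1) and $\mathcal L$ is the partition attached to $S=T$. On $I\in\mathcal L$ only levels below $j(I)$ contribute to $W$, so
$$y\mapsto\log f_W(x_I+|I|y)\quad\text{belongs to }\mathbb V.\tag{4}$$

**Condition (A)** For an integer $m\ge1$, set
$$\mathcal F_m^*=\Big\{f_W:\ \#T\le m,\ \sum_{I,\iota}|\vartheta_I^\iota|^{p_*}\le C_1m\Big\}.$$
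If $\#T>m$, the first $m$ nodes explored have at least $m$ children in total. Since $2^d\varpi<1$,
$$\mathbb P^\pi\{\#T>m\}\le\mathbb P\{\mathrm{Bin}(2^dm,\varpi)\ge m\}\le e^{-cm}.$$
Also $\sigma_I\le1$ and $\mathbb Ee^{c_*|\xi|^{p_*}/2}<\infty$. For $C_1$ large, Chernoff's bound therefore gives
$$\mathbb P^\pi\{(\mathcal F_m^*)^c\}\le2e^{-cm}.\tag{5}$$

**Condition (B)** We show that for every density $f_0$ and every $\rho>0$,
$$\{f\in\mathcal F_m^*:h(f_0,f)\le2\rho\}\ \text{ is covered by }e^{Cm}\text{ sets of diameter at most }\rho/4.\tag{6}$$
The Hellinger distance is not comparable to the distance between coefficients on this set. We work one cube at a time, using the following lemma, which is proved in Section 6.4. We write $\operatorname{osc}v=\sup v-\inf v$.

**Lemma 3.2.** *Let $\omega\ge0$, $l\ge1$ and $\rho>0$. A subset of $\{e^v:v\in\mathbb V,\ \operatorname{osc}v\le\omega\}$ with $\mathbb L_2$ diameter at most $l\rho$ is covered by $(Cle^{4\omega})^{\dim\mathbb V}$ sets of diameter at most $\rho$.*

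Each tree with at most $m$ nodes has prior probability at least $e^{-Cm}$, so there are at most $e^{Cm}$ such trees. Fix one, with partition $\mathcal L$, and let $k=\#\mathcal L\le Cm$.

Let $\omega_I$ be the oscillation of $W$ on $I\in\mathcal L$, and write $|\vartheta_J|=\max_\iota|\vartheta_J^\iota|$. Since the wavelets are Lipschitz,
$$\omega_I\le C\sum_{J\in T,\ J^\circ\supset I}|\vartheta_J|\frac{|I|}{|J|}.$$
This sum has boundedly many terms at each level below $j(I)$. As $p_*>d$, Hölder's inequality gives
$$\omega_I^{p_*}\le C\sum_{J\in T,\ J^\circ\supset I}|\vartheta_J|^{p_*}\frac{|I|^d}{|J|^d}.$$
The cubes of $\mathcal L$ are disjoint, so $\sum_I\omega_I^{p_*}\le Cm$. Hence $\sum_I\lceil\omega_I\rceil\le Cm$.

If $h(f_0,f)\le2\rho$, the Cauchy–Schwarz inequality shows that the integers
$$l_I=1+\big\lfloor\sqrt k\,\rho^{-1}\|\sqrt f-\sqrt{f_0}\|_{\mathbb L_2(I)}\big\rfloor$$
have sum at most $3k$. There are thus at most $e^{Cm}$ possible vectors $(\lceil\omega_I\rceil,l_I)_{I\in\mathcal L}$.

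Fix one such vector. The restriction of $\sqrt f$ to $I$ then ranges over a set of diameter at most $2l_I\rho/\sqrt k$. By (4) and Lemma 3.2, this set is covered by $(Cl_Ie^{4\lceil\omega_I\rceil})^{\dim\mathbb V}$ sets of diameter at most $\rho/(4\sqrt k)$. Products of these sets over $I\in\mathcal L$ have diameter at most $\rho/4$, and there are at most $e^{Cm}$ products. This proves (6).

**Condition (C)** We use the following approximation result, proved in Section 6.3.

**Proposition 3.1.** *Assume (2). There are $C$ and $\nu_0$ with the following property. For every $f_0\in\mathcal C(a,\gamma,p,R)$ and every integer $\nu\ge\nu_0$, there are a tree $T_0$ and numbers $H_I\ge1$, $\sigma_I^*\in(0,1]$ and $\vartheta_I^{*\iota}$, for $I\in T_0$, such that:*

*(a) $\#T_0\ge2^{\nu d}$ and $\sum_{I\in T_0}H_I^{p_*}\le C2^{\nu d}$;*

*(b) $|\vartheta_I^{*\iota}|\le CH_I\sigma_I^*$, $\ |\log\sigma_{I_0}^*|\le C\nu$, and $|\log(\sigma_I^*/\sigma_{I^-}^*)|\le CH_{I^-}$ for $I\ne I_0$;*

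*(c) if $W=\sum_{I\in T_0,\iota}\vartheta_I^\iota\psi_I^\iota$ with $|\vartheta_I^\iota-\vartheta_I^{*\iota}|\le e^{-CH_I}\sigma_I^*$ for all $I,\iota$, then*
$$K(f_0,f_W)+V(f_0,f_W)\le C2^{-2\nu\alpha},\qquad\|W\|_\infty\le C\nu.$$

We bound the prior probability of the event in (c). First, $\mathbb P^\pi\{T=T_0\}\ge e^{-C\#T_0}$.

Next put $z_I=-\log\sigma_I^*\ge0$. Given $|Z_{I^-}-z_{I^-}|\le1$, the probability of $|Z_I-z_I|\le1$ is at least
$$\exp(-|z_I-z_{I^-}|-2)\ge e^{-CH_{I^-}}.$$
At the root the corresponding probability is at least $e^{-C\nu}$.

On these events $\sigma_I/\sigma_I^*\in[e^{-1},e]$. The requirement on $\xi_I^\iota$ in (c) is then that it lie in an interval of length at least $e^{-CH_I}$ contained in $[-CH_I,CH_I]$. This has probability at least $\exp(-CH_I^{p_*})$. Multiplying these bounds and using (a), we get
$$\mathbb P^\pi\big\{K(f_0,f)+V(f_0,f)\le C2^{-2\nu\alpha}\big\}\ge\exp(-C2^{\nu d}).\tag{7}$$

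Choose $2^\nu\asymp n^{1/(2\alpha+d)}$. Then (7) gives (C) with $\epsilon=C\epsilon_n$. If $m$ is a large multiple of $n\epsilon_n^2$, then (5) gives (A), and (6) gives (B) with $\mathcal H=Cn\epsilon_n^2$. Theorem 6.1 now yields the concentration statement, including the bound on $\#T$. ∎

**Proof of Corollary 2.1.** The conditioning event has fixed positive probability, so (5) changes by a constant factor. For large $\nu$, parts (a) and (c) of Proposition 3.1 show that it contains the event used for (7). Hence Theorem 2.1 still holds.

When $\#T\le Mn\epsilon_n^2$, we have $\|\log f\|_\infty\le2\|W\|_\infty\le C(\log n)^{1+\eta}$. If $f_0\ge c_0$, considering the cases $f\ge c_0/4$ and $f<c_0/4$ separately gives
$$|\log f-\log f_0|\le C(c_0)\,(1+\|\log f\|_\infty)\,|\sqrt f-\sqrt{f_0}|.$$
Taking $\mathbb L_2$ norms completes the proof. ∎

## 4 Proofs of Theorems 2.2 and 2.3

Both proofs use a local lower bound. Let $I$ be a cube such that the first coordinate of $x_I$ is zero. If $\log f(x_I+|I|\,\cdot)\in\mathbb V$, then
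$$\int_I(\sqrt{f_*}-\sqrt f)^2\ge c|I|^{d+a}.\tag{8}$$

To prove this, let $g_t(y)=|\sin(2\pi ty_1)/t|^{a/2}$ for $0<t\le1$, and let $g_0(y)=|2\pi y_1|^{a/2}$. Suppose $e^{v_i}\to g_t$ in $\mathbb L_2(I_0)$ with $v_i\in\mathbb V$. Then $v_i\to\log g_t$ in measure. A finite dimensional space is closed under convergence in measure, so $\log g_t\in\mathbb V$. This is impossible because $\log g_t$ is unbounded.

The distance from $g_t$ to $\exp\mathbb V$ is therefore positive. It is continuous in $t\in[0,1]$, hence bounded below. Since $\exp\mathbb V$ is stable under multiplication by positive constants, rescaling gives (8).

**Proof of Theorem 2.2.** Suppose $\#T\le m$. The cubes of the associated partition that meet $\{x_1=0\}$ number at most $Cm$, and they satisfy $\sum|I|^{d-1}=1$. By (4), (8) and Jensen's inequality,
$$h^2(f_*,f_W)\ge c\sum|I|^{d+a}\ge cm^{-(a+1)/(d-1)}.$$
Apply Theorem 2.1 with $p=\infty$ and any $\gamma<\gamma^*$. With posterior probability tending to one,
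$$c\,n^{-\frac{a\gamma^*/2}{a\gamma+d}}\le h(f_*,f)\le M\,n^{-\frac{a\gamma/2}{a\gamma+d}}.$$
Both exponents tend to $\frac{a+1}{2(a+d)}$ as $\gamma\uparrow\gamma^*$. ∎

**Proof of Theorem 2.3.** We begin with three observations used in both parts. Let $k=2^\nu$.

First, suppose that $\theta^*\in\mathbb R^k$ satisfies
$$\sum_{\lambda\le k}|\lambda^\beta\theta_\lambda^*|^{p_*}\le Ck.\tag{9}$$
Restrict each $\lambda^\beta\theta_\lambda$ to an interval of polynomially small length around $\lambda^\beta\theta^*_\lambda$. For every fixed $C'$, this gives
$$\mathbb P^\pi\Big\{\Big\|W-\sum_{\lambda\le k}\theta_\lambda^*\phi_\lambda\Big\|_\infty\le k^{-C'}\Big\}\ge e^{-Ck\log k}.\tag{10}$$

Second, suppose (C) holds with $\epsilon\le1$ and with $n\epsilon^2$ at least a positive power of $n$. Take as sieve the series with at most $l_n=\lceil l_0n\epsilon^2/L(n)\rceil$ terms and coefficients bounded by $n^{2/p_*}$. Its complement has mass at most $Ce^{-c_2l_nL(l_n)}+Cl_ne^{-cn^2}$, so (A) holds for large $l_0$. A grid of polynomially small mesh on the coefficients gives (B) with $\mathcal H=Cl_n\log n$. By Theorem 6.1, the posterior concentrates on this sieve, at rate $\epsilon\sqrt{\log n/L(n)}$.

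Third, we define a smoothing operator $\Pi_k$ with values in the span of $\phi_0,\dots,\phi_k$. For wavelets it is the projection on the scaling functions of level $\nu$. For the Fourier basis it is convolution with $k\kappa(k\,\cdot)$. Here $\kappa$ is an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals one near zero and has small enough support. Both kernels reproduce affine functions and are bounded by $C_Nk(1+k|x-y|)^{-N}$ for every $N$.

*(i)* Let $\mathsf d(x)$ be the distance from $x$ to $\frac12\mathbb Z$, and put
$$G_k(x)=\tfrac a2\log\big(\sin^2(2\pi x)+k^{-2}\big).$$
For $i=1,2$ we have $|G_k^{(i)}|\le C(\mathsf d+1/k)^{-i}$. Taylor's formula and the kernel bound give $|\Pi_kG_k-G_k|\le C(1+k\mathsf d)^{-2}$.

Let $v$ be uniformly within $k^{-2}$ of $\Pi_kG_k$. Then $G=c_ae^v$ satisfies
$$G\asymp(\mathsf d+1/k)^a,\qquad|f_*/G-1|\le C(1+k\mathsf d)^{-2}.$$
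Lemma 6.1 gives
$$K(f_*,f_v)+V(f_*,f_v)\le C\int(\mathsf d+1/k)^a(1+k\mathsf d)^{-4}\le Ck^{-a-1}.$$

We next check (9) for the coefficients $\theta^*$ of $\Pi_kG_k$. For $2^j\le k$, we have $\|G_k-G_{2^j}\|_2\le C2^{-j/2}$ and $\|G_{2^j}'\|_2\le C2^{j/2}$. Hence the block $2^j\le\lambda<2^{j+1}$ of $\theta^*$ has $\ell_2$ norm at most $C2^{-j/2}$. By the assumption on $\beta$, its contribution to (9) is at most
$$C2^{j[(\beta-1/2)p_*+(1-p_*/2)_+]}\le C2^j.$$
So (9) holds. Take $k\asymp n^{1/(a+2)}$ and $\epsilon^2=Ck\log k/n$. The posterior then concentrates on series with at most $l=\lceil Cn^{1/(a+2)}\log n\rceil$ terms.

It remains to prove that every density with such a series satisfies
$$h^2(f_*,f)\ge c(l\log l)^{-a-1}.\tag{11}$$
For wavelets this follows from (8), with $|I|\asymp1/l$.

For the Fourier basis, we may assume $h^2(f_*,f)\le l^{-a-1}$. On $\{\mathsf d>1/l\}$ we have $f_*\ge cl^{-a}$. By Chebyshev's inequality, $|\log f|\le C\log l$ outside a set of measure $C/l$.

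We now use the trigonometric Remez inequality (Borwein and Erdélyi 1995, Section 5.1). It states that a trigonometric polynomial of degree at most $l$, bounded by one outside a proportion $t\le1/4$ of its period, is bounded everywhere by $e^{Clt}$. Thus $\|\log f\|_\infty\le C\log l$. By Bernstein's inequality, $\log f$ varies by at most one on $[0,x_l]$, where $x_l=c/(l\log l)$. Since $f_*(x)\asymp x^a$ there, this interval contributes at least $cx_l^{a+1}$ to $h^2$. This proves (11), and (i) follows because $a+1\le3$.

*(ii)* Apply Lemma 6.3 with $\tau=a$ and $q$ slightly larger than $a$. Let $w_\nu$ be the function defined in Section 6.3. By (17) and Lemma 6.3(ii), $\|w_\nu\|_\infty\le C\nu$, and for $I\in\mathcal D_\nu$,
$$|w_\nu-\ell_I|\le C\delta_I\ \text{ on }I,\qquad\delta_I\ge k^{-C}.$$

The same bounds hold for $\Pi_kw_\nu$. For wavelets, $\Pi_kw_\nu=w_\nu$. For the Fourier basis, let $J$ be an interval of level $\nu$ at distance $i/k$ from $I$. Up to an integer translation, $I$ and $J$ are joined through their ancestors by $O(\log(2+i))$ steps to a parent, child or neighbour. Lemma 6.3(ii) thus gives $\delta_J\le(2+i)^C\delta_I$. Summing the differences of consecutive polynomials $\ell_J$, we obtain
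$$|w_\nu(y)-\ell_I(y)|\le C\delta_I(1+k|x-y|)^C\qquad(x\in I,\ y\in\mathbb R).$$
The convolution kernel decreases rapidly and reproduces all polynomials, which proves the claim.

Now use Lemma 6.3(iii) with $\mathcal L=\mathcal D_\nu$. Part (i) of that lemma gives $\Theta\le Ck^{-\gamma}$. Hence $K+V\le Ck^{-2\alpha}$ on a uniform neighbourhood of $a\Pi_kw_\nu$ of radius $k^{-C}$.

The coefficients of $a\Pi_kw_\nu$ have $\ell_2$ norm at most $C\nu$. The sum in (9) is therefore at most $Ck^{\beta p_*+(1-p_*/2)_+}\nu^{p_*}\le Ck$. With $k\asymp(n/\log n)^{1/(2\alpha+1)}$, (10) gives (C) for $\epsilon=C(\log n/n)^{\alpha/(2\alpha+1)}$. The second observation concludes the proof. ∎

## 5 Conclusions

Optimal concentration for a log-density prior does not require a bounded, or even finite, true log-density. For $1\le a\le2$, zeros instead limit the amount of smoothness that a prior can exploit. With slowly decreasing variances, random truncation in dimension one saturates at $\gamma=1+1/a$. This is also the classical limit for boundedness of $u\mapsto|u|$ on Besov spaces of integrability $a$ (Bourdaud and Meyer 1991). The tree prior can refine near the zeros. In dimension one this removes the limit. In higher dimension the zeros may fill a hypersurface, and the limit is multiplied by $d/(d-1)$.

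Several questions remain. We have not shown that $\gamma^*$ is sharp when $a>2$. At and above $\gamma^*$, we determine the exponent but not the logarithmic factors. Corollary 2.1 retains a logarithm. Our optimality statements concern the Hellinger loss only.

## 6 Appendix

### 6.1 General tools

The following is a form of the general theorem of Ghosal et al. (2000).

**Theorem 6.1.** *Let $n\epsilon^2\ge1$ and $c,\mathcal H>0$. Suppose that a set $\mathcal F^*$ of densities and the prior satisfy:*

- *(A) $\mathbb P^\pi\{(\mathcal F^*)^c\}\le e^{-(c+3)n\epsilon^2}$;*
- *(B) for all $\rho\ge\epsilon$, the set $\{f\in\mathcal F^*:h(f_0,f)\le2\rho\}$ is covered by $e^{\mathcal H}$ sets of diameter at most $\rho/4$;*
- *(C) $\mathbb P^\pi\{K(f_0,f)\le\epsilon^2,\ V(f_0,f)\le\epsilon^2\}\ge e^{-cn\epsilon^2}$.*

*Then, for constants $M,C$ depending only on $c$,*
$$\mathbb E_0\,\mathbb P^\pi\big\{f\notin\mathcal F^*\text{ or }h^2(f_0,f)>M(\epsilon^2+\mathcal H/n)\ \big|\ X^n\big\}\le C/(n\epsilon^2).$$

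*Proof.* By (C) and Lemma 8.1 of Ghosal et al. (2000), the integrated likelihood ratio is at least $e^{-(c+2)n\epsilon^2}$, except on an event of probability at most $1/(n\epsilon^2)$.

Put $\rho^2=M(\epsilon^2+\mathcal H/n)$ with $M$ large. By (B) and Theorem 7.1 of that paper, there is a test of $f_0$ against $\{f\in\mathcal F^*:h(f_0,f)>\rho\}$ with errors at most $2e^{\mathcal H-c'n\rho^2}$ and $e^{-c'n\rho^2}$, where $c'>0$ is universal. By Fubini's theorem and (A), the expectation is at most
$$(n\epsilon^2)^{-1}+2e^{\mathcal H-c'n\rho^2}+e^{-n\epsilon^2}+e^{(c+2)n\epsilon^2-c'n\rho^2}.\qquad∎$$

The next lemma is a variant of Theorem 5 of Wong and Shen (1995).

**Lemma 6.1.** *Let $\eta>0$, let $G>0$ be integrable, and put $f=G/\int G$. If*
$$\mathcal E=\int(\sqrt{f_0}-\sqrt G)^2(1+f_0/G)^\eta\le1/4,$$
*then $K(f_0,f)+V(f_0,f)\le C_\eta\mathcal E$.*

*Proof.* Put $t=f_0/G$ and $Z=\int G$. Then $|\sqrt Z-1|\le\sqrt{\mathcal E}$, so $\log^2Z\le C\mathcal E$. Using $\log Z\le Z-1$, we have
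$$K\le\int G\,(t\log t-t+1),\qquad V\le2\int G\,t\log^2t+2\log^2Z.$$
Both $t\log t-t+1$ and $t\log^2t$ are at most $C_\eta(\sqrt t-1)^2(1+t)^\eta$ on $[0,\infty)$. ∎

### 6.2 Local approximation by exponentials

Put $s=r+1$. Let $P\in\mathcal P$, $x\in\mathbb R^d$ and $t>0$. Denote by $c_i$ the largest modulus of a coefficient of degree $i$ of the polynomial $y\mapsto P(x+ty)$. Define
$$\|P\|_{x,t}=\max_{0\le i\le r}c_i,\qquad D_{x,t}(P)=\max_{1\le i\le r}\Big(\frac{c_i}{\|P\|_{x,t}}\Big)^{1/i},\qquad b_{x,t}(P)=\|P\|_{x,t}\,D_{x,t}(P)^s,$$
with $D=b=0$ if $P=0$. A subscript $I$ stands for $(x_I,|I|)$.

The quantity $D\in[0,1]$ measures closeness to the complex zeros of $P$, as in Hörmander (1983, Section 11.1). The next lemma shows that $b$ controls the error made in replacing $|P|$ by an exponential, and that $b$ decays under subdivision.

**Lemma 6.2.** *There is $D_0\in(0,1)$ such that the following hold for all cubes $I$ and all $P,P'\in\mathcal P$.*

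*(i) $|b_I(P)-b_I(P')|\le2s\|P-P'\|_I$.*

*(ii) If $P\ne0$ and $D_I(P)\le D_0$, there is $\ell\in\mathcal P$ such that, on $I^*$,*
$$\big|\ell-\log\|P\|_I\big|\le1,\qquad\big||P|-e^\ell\big|\le Cb_I(P).$$

*(iii) For $\tau>0$ and integers $N\ge1$, with $C$ independent of $N$,*
$$\sum_{J\subset I,\ |J|=2^{-N}|I|}b_J(P)^\tau\le CN\,2^{N(d-\tau\min(s,\,1+1/\tau))}\,b_I(P)^\tau.$$

*Proof.* We have
$$b_I(P)=\max_{1\le i\le r}c_i^{s/i}\|P\|_I^{1-s/i}.\tag{12}$$
The partial derivatives of $(x,y)\mapsto x^{s/i}y^{1-s/i}$ are bounded by $s$ on the convex set $\{0\le x\le y\}$. This gives (i).

For the rest, rescale so that $I=I_0$ and $\|P\|_I=1$. Write $D=D_I(P)$ and $t=2^{-N}$.

Suppose first that $D\le D_0$, with $D_0$ small. Then $|P(0)|=1$ and $c_i\le D^i$. On $I^*$ we thus have $|P|=1+O(D)$, and the derivatives of order $1\le i\le s$ of $P$ and of $\log|P|$ are $O(D^i)$. The Taylor polynomial of degree $r$ of $\log|P|$ gives (ii). Moreover $b_J(P)\le C(tD)^s$, so the sum in (iii) is at most $C2^{N(d-s\tau)}b_I(P)^\tau$.

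Suppose now that $D>D_0$, so that $b_I(P)\ge D_0^s$. We first treat a univariate polynomial $F$ of degree at most $r$ with $\|F\|_{0,1}\le C$. If $F$ is constant, then $b_{y,t}(F)=0$. Otherwise, for $y\in[0,1]$, let $z$ be a complex zero nearest to $y$, and put $\rho=t+|y-z|$.

We have $|F(y)|\le C|y-z|$, and the other coefficients of $F(y+t\,\cdot)$ are $O(t)$. Hence $\|F\|_{y,t}\le C\rho$. If $|y-z|>t$, factoring $F$ gives $c_i\le\binom ri(t/|y-z|)^ic_0$. Together with $D_{y,t}\le1$, this shows that $D_{y,t}(F)\le Ct/\rho$ in all cases. Therefore $b_{y,t}(F)\le Ct(\rho/t)^{-r}$. Since $F$ has at most $r$ zeros,
$$\sum_{k=0}^{2^N-1}b_{kt,t}(F)^\tau\le Ct^\tau\sum_{k=1}^{2^N}k^{-r\tau}\le CN2^{N(1-\tau\min(s,\,1+1/\tau))}.\tag{13}$$

To pass to dimension $d$, let $\mathcal V=\{0,\dots,r\}^d\setminus\{0\}$. A homogeneous polynomial of degree $1\le i\le r$ is determined by its values on $\mathcal V$. So for some $v\in\mathcal V$, the coefficient of degree $i$ of the univariate polynomial $y\mapsto P(x+tyv)$ has modulus at least $c\,c_i$. All its coefficients are at most $C\|P\|_{x,t}$ in modulus. As $1-s/i<0$, formula (12) yields
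$$b_{x,t}(P)\le C\max_{v\in\mathcal V}b_{0,t}\big(y\mapsto P(x+yv)\big).$$

For each $v$, the corners $x_J$ are covered by $O(2^{N(d-1)})$ progressions $x_0+ktv$, $0\le k<2^N$, with $x_0\in I_0$. Apply (13) to $F(y)=P(x_0+yv)$ on each progression, and sum. ∎

We say that $(\tau,q)$ is *admissible* if
$$0<\tau\le\min(p,a),\qquad a<q<\infty,\qquad d\Big(\frac1\tau-\frac1q\Big)<\gamma<\min\Big(s,1+\frac1\tau\Big).$$
Under (2), each of $1/p$, $1/a$ and $\gamma-1$ is smaller than $\gamma/d+1/a$. We obtain an admissible pair by taking $1/\tau$ just below this last number, and then $q$ just above $a$.

For two cubes, put
$$\Gamma(I,J)=\frac{|I|+|J|+|x_I-x_J|_\infty}{\min(|I|,|J|)}.$$
The triangle inequality, together with $x+y-2\le xy$ for $x,y\ge1$, gives $\Gamma(I,I')\le\Gamma(I,J)\Gamma(J,I')$.

**Lemma 6.3.** *Let $f_0\in\mathcal C(a,\gamma,p,R)$, let $(\tau,q)$ be admissible, and let $\varepsilon=2^{-\nu\gamma}$ with $\nu\ge1$. There are periodic families $\bar b_I\ge0$ and $\delta_I\in(0,1]$, and polynomials $\ell_I\in\mathcal P$ with $\ell_{I+k}=\ell_I(\cdot-k)$ for $k\in\mathbb Z^d$, such that the following hold.*

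*(i) $\sum_{I\in\mathcal D_j}\bar b_I^\tau\le C2^{j(d-\gamma\tau)}$ for all $j$.*

*(ii) If $\Gamma(I,J)\le G$, then $\delta_J\le C_G\delta_I$ and $\|\ell_I-\ell_J\|_I\le C_G\delta_I$. At the root, $|\log\delta_{I_0}|+\|\ell_{I_0}\|_{I_0}\le C\nu$.*

*(iii) Let $\mathcal L$ be a finite partition of $I_0$ into cubes, and suppose that $|v-\ell_I|\le C'\delta_I$ on each $I\in\mathcal L$. If*
$$\Theta=\varepsilon+\Big(\sum_{I\in\mathcal L}|I|^d\,\bar b_I^a\Big)^{1/a}\le c,$$
*then $K(f_0,f_{av})+V(f_0,f_{av})\le C\Theta^{\min(a,2)}$. Here $c$ and $C$ depend on $C'$.*

*Proof.* **Step 1: local polynomials.** Write $f_0=|u|^a$. Let $P_I\in\mathcal P$ be the best approximation of $u$ in $\mathbb L_q(I^*)$, and put $E_I=|I|^{-d/q}\|u-P_I\|_{\mathbb L_q(I^*)}$. We claim that
$$\|u\|_q\le C,\qquad\sum_{I\in\mathcal D_j}E_I^\tau\le C2^{j(d-\gamma\tau)}.\tag{14}$$

Let $v_i$ be the level $i$ part of the expansion of $u$. Since $\tau\le p$,
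$$U_i:=\Big(\sum_{J\in\mathcal D_i}|u_J|^\tau\Big)^{1/\tau}\le R2^{i(d/\tau-\gamma)}.$$
Since $\tau\le q$, we have $\|v_i\|_q\le C2^{-id/q}U_i$. This is summable in $i$, which proves the first bound.

For $i\le j$, approximate $v_i$ on $I^*$ by a Taylor polynomial. The error is at most $C2^{-(j-i)s}\max|u_J|$, the maximum being over the wavelets of level $i$ whose support meets $I^*$. Each $J$ occurs for $O(2^{(j-i)d})$ cubes $I\in\mathcal D_j$. The $\ell_\tau$ norm over $I$ of these errors is therefore at most
$$C2^{-(j-i)(s-d/\tau)}U_i\le C2^{j(d/\tau-\gamma)}2^{-(j-i)(s-\gamma)}.$$

For $i>j$, approximate $v_i$ by zero. The normalized error is at most $C2^{-(i-j)d/q}(\sum|u_J|^\tau)^{1/\tau}$, summed over the wavelets of level $i$ whose support meets $I^*$. Each $J$ occurs boundedly many times. The $\ell_\tau$ norm over $I$ is at most
$$C2^{-(i-j)d/q}U_i\le C2^{j(d/\tau-\gamma)}2^{-(i-j)(\gamma-d/\tau+d/q)}.$$

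Both bounds decay geometrically in $|i-j|$. Summing their powers of order $\min(1,\tau)$ proves (14).

**Step 2: a recursion across levels.** Put $\Sigma_j=\sum_{I\in\mathcal D_j}b_I(P_I)^\tau$. If $J\subset I$ and $|J|=2^{-N}|I|$, then $J^*\subset I^*$. Equivalence of norms on $\mathcal P$ gives $\|P_J-P_I\|_J\le C_NE_I$. By parts (i) and (iii) of Lemma 6.2,
$$\Sigma_{j+N}\le CN2^{N(d-\tau\min(s,\,1+1/\tau))}\,\Sigma_j+C_N2^{j(d-\gamma\tau)}.$$
Since $\gamma<\min(s,1+1/\tau)$, we can fix $N$ so that the factor of $\Sigma_j$ is at most $\frac122^{N(d-\gamma\tau)}$. For $j<N$, $\Sigma_j$ is bounded because $\|u\|_q\le C$. By induction,
$$\Sigma_j\le C2^{j(d-\gamma\tau)}.\tag{15}$$

**Step 3: a slowly varying envelope.** We use a majorant of the type employed by Frazier and Jawerth (1990). With $M_0=\gamma+3d/\tau$, set
$$\bar b_I=\sup_J\ \Gamma(I,J)^{-M_0}\big(b_J(P_J)+E_J\big),$$
where $J$ runs over all cubes.

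For fixed $J$ of level $i$, the sum of $\Gamma(I,J)^{-M_0\tau}$ over all cubes $I$ of level $j$ is at most $C2^{-|i-j|(2d+\gamma\tau)}$. Bound the supremum by a sum, and use periodicity, (14) and (15). This gives
$$\sum_{I\in\mathcal D_j}\bar b_I^\tau\le C\sum_{i\ge0}2^{i(d-\gamma\tau)}2^{-|i-j|(2d+\gamma\tau)}\le C2^{j(d-\gamma\tau)},$$
which is (i). By construction, $b_I(P_I)+E_I\le2^{M_0}\bar b_I$ and $\bar b_J\le\Gamma(I,J)^{M_0}\bar b_I$.

**Step 4: local logarithms.** Put
$$B_I=\bar b_I+\varepsilon,\qquad A_I=\|P_I\|_I+B_I,\qquad\delta_I=B_I/A_I.$$
If $\delta_I\le2^{-M_0-1}D_0^s$, then $\|P_I\|_I\ge A_I/2$ and $D_I(P_I)\le D_0$. In that case let $\ell_I$ be the polynomial given by Lemma 6.2(ii). Otherwise $A_I\le CB_I$, and we take $\ell_I=\log A_I$. In both cases, on $I^*$,
$$|\ell_I-\log A_I|\le C,\qquad\big||P_I|-e^{\ell_I}\big|\le CB_I.\tag{16}$$

Let $J$ be the parent of $I$, or a cube of the same level touching $I$. Then $I\subset I^*\cap J^*$ and $B_I\asymp B_J$. It follows that $\|P_I-P_J\|_I\le C(E_I+E_J)\le CB_I$. Hence $A_I\asymp A_J$ and $\delta_I\asymp\delta_J$.

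By (16), the functions $e^{\ell_I}$ and $e^{\ell_J}$ are both of order $A_I$ on $I$, and they differ there by at most $CB_I$. Thus $\|\ell_I-\ell_J\|_I\le C\delta_I$. Two cubes with $\Gamma\le G$ are joined by a number of such steps bounded in terms of $G$. At the root, $\varepsilon\le B_{I_0}\le A_{I_0}\le C$. This proves (ii).

**Step 5: the divergences.** Let $U=e^v$ and $\Delta=\big||u|-U\big|$. On $I\in\mathcal L$, (16) gives $U\ge cA_I\ge cB_I$ and $\Delta\le|u-P_I|+CB_I$. Therefore
$$\int_I(1+\Delta/B_I)^q\le C|I|^d,\qquad f_0/U^a\le C(1+\Delta/B_I)^a\ \text{ on }I.$$
Put $\eta=(q-a)/a^2$ and $\tilde\Delta=\Delta\,(1+f_0/U^a)^\eta$. On $I$ we have $\tilde\Delta^a\le CB_I^a(1+\Delta/B_I)^q$. Hence $\|\tilde\Delta\|_a\le C\Theta$.

We apply Lemma 6.1 with $G=U^a$. If $a\le2$, then $(|u|^{a/2}-U^{a/2})^2\le\Delta^a$, so $\mathcal E\le\int\tilde\Delta^a\le C\Theta^a$. If $a>2$, the mean value theorem, Hölder's inequality and $\|u\|_a=1$ give
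$$\mathcal E\le C\int\tilde\Delta^2(|u|+\Delta)^{a-2}\le C\Theta^2(1+\Theta)^{a-2}.$$
This proves (iii). ∎

### 6.3 Proof of Proposition 3.1

Take an admissible pair and the families given by Lemma 6.3.

**Step 1: gluing at a fixed level.** Write $\langle v\rangle_I=|I|^{-d}\int_{\mathbb R^d}v\varphi_I^0$, and define the periodic functions
$$w_j=\sum_{j(I)=j}\langle\ell_I\rangle_I\,\varphi_I^0.$$
The moment conditions imply the reproduction formula $P=\sum_{j(J)=j}\langle P\rangle_J\varphi_J^0$ for $P\in\mathcal P$ (Härdle et al. 1998, Chapter 8). In particular $w_0$ is constant. For $I$ of level $j$ we also get $w_j-\ell_I=\sum_J\langle\ell_J-\ell_I\rangle_J\varphi_J^0$.

By the two-scale relation, $w_j-w_{j-1}$ is a combination of the $\varphi_I^0$ of level $j$, with coefficients $c_I=\langle w_j-w_{j-1}\rangle_I$. Lemma 6.3(ii) therefore gives
$$|w_j-\ell_I|\le C\delta_I\ \text{ on }I^*,\qquad w_j-w_{j-1}=\sum_{j(I)=j}c_I\varphi_I^0,\qquad|c_I|\le C\delta_I.\tag{17}$$

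**Step 2: the tree.** We threshold as in tree approximation (Birgé and Massart 2000; Cohen et al. 2001), with $\bar b_I$ in place of the wavelet coefficients. Set
$$S=\{I:j(I)\le\nu\}\cup\{I:\bar b_I>\varepsilon2^{(j(I)-\nu)d/q}\}.$$
Let $\eta_0=\gamma\tau-d+d\tau/q$, which is positive by admissibility. For $j>\nu$, Lemma 6.3(i) gives
$$\#(S\cap\mathcal D_j)\le C2^{\nu d}2^{-\eta_0(j-\nu)},\qquad\sum_{I\in\mathcal D_j\setminus S}|I|^d\,\bar b_I^q\le C\varepsilon^q2^{-\eta_0(j-\nu)}.\tag{18}$$
In particular, $S$ has no cube of level above $C\nu$.

Let $T_0=\bar S$, and let $\mathcal L$ be the partition of Lemma 3.1. For $I\in T_0$, put
$$H_I=1+\max\{j(J)-j(I):J\in S,\ J^*\subset I^*\}.$$

With $\eta_1=\min(\eta_0,d)$, we have $\#(S\cap\mathcal D_i)\le C2^{\nu d-\eta_1|i-\nu|}$ for all $i$. For any $t\in(0,1)$, the number of $I\in T_0$ with $H_I=H$ and $j(I)+H-1=i$ is at most
$$C\min\big\{2^{(i-H)d},\ \#(S\cap\mathcal D_i)\big\}\le C2^{\nu d}\,2^{-tdH}\,2^{td(i-\nu)-(1-t)\eta_1|i-\nu|}.$$
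For small $t$, the last factor is summable in $i$, uniformly in $\nu$. Hence $\#\{I:H_I=H\}\le C2^{\nu d-cH}$. Since also $\mathcal D_\nu\subset T_0$, this proves (a).

**Step 3: the approximating function.** Define
$$w=w_0+\sum_{I\in T_0,\ j(I)\ge1}c_I\varphi_I^0,$$
where the sum includes all periodic translates. Let $x\in I\in\mathcal L$ and $j=j(I)$. By Lemma 3.1, $w_j(x)-w(x)$ consists of boundedly many terms $c_J\varphi_J^0(x)$, all of level $j-1$ or $j$. Thus (17) and Lemma 6.3(ii) give
$$|w-\ell_I|\le C\delta_I\quad\text{on each }I\in\mathcal L.\tag{19}$$
Moreover $\|w-w_0\|_\infty\le C\nu$, because the $c_I$ are bounded and $T_0$ has at most $C\nu$ levels.

**Step 4: its coefficients.** Apply Lemma 6.3(ii) along the ancestors of $J$. This gives a constant $C_0\ge2$ such that
$$J^*\subset I^*\quad\Longrightarrow\quad|\log(\delta_J/\delta_I)|\le\big(1+j(J)-j(I)\big)\log C_0.\tag{20}$$
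Put
$$\vartheta_I^{*\iota}=a|I|^{-d}\int_{\mathbb R^d}w\varphi_I^\iota,\qquad\sigma_I^*=\min\big(1,C_0^{H_I}\delta_I\big).$$

By orthogonality, the term $c_J\varphi_J^0$ contributes to $\vartheta_I^{*\iota}$ only if $j(J)>j(I)$ and $J^\circ\cap I^\circ\ne\emptyset$. By (3), this forces $I\in T_0$ and $j(J)<j(I)+H_I$. By (20), it also forces $\delta_J\le\sigma_I^*$.

Consequently $a(w-\int w)=\sum_{I\in T_0,\iota}\vartheta_I^{*\iota}\psi_I^\iota$. Each level contributes at most $C\sigma_I^*$ to $\vartheta_I^{*\iota}$, so $|\vartheta_I^{*\iota}|\le CH_I\sigma_I^*$. The other two bounds in (b) follow from Lemma 6.3(ii) and $H_I\le H_{I^-}$.

**Step 5: perturbations.** Let $W$ be as in (c), with a constant $C$ such that $e^C\ge2C_0^3$. Then
$$|\vartheta_J^\iota-\vartheta_J^{*\iota}|\le(2C_0^2)^{-H_J}\delta_J.$$

Let $x\in I\in\mathcal L$, and let $J\in T_0$ satisfy $x\in J^\circ$. By Lemma 3.1, $j(J)=j(I)-k$ for some $k\ge1$. The second property in that lemma, together with (3), gives $H_J\ge k$. By (3) and (20), $\delta_J\le C_0^{2k}\delta_I$. The perturbation of the coefficients at $J$ is thus at most $2^{-k}\delta_I$.

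There are boundedly many such $J$ for each $k$. Summing over $k$ shows that $v=W/a+\int w$ satisfies $|v-w|\le C\delta_I$ on $I$. Hence $v$ satisfies (19), and $\|W\|_\infty\le C\nu$.

No cube of $\mathcal L$ belongs to $S$. By Jensen's inequality and (18),
$$\Theta\le\varepsilon+\Big(\sum_{I\in\mathcal L}|I|^d\,\bar b_I^q\Big)^{1/q}\le C\varepsilon.$$
Since $f_{av}=f_W$ and $\varepsilon^{\min(a,2)}=2^{-2\nu\alpha}$, Lemma 6.3(iii) proves (c) for large $\nu$. ∎

### 6.4 Proof of Lemma 3.2

Write $e^v=ye^{\bar v}$ with $y>0$ and $\int\bar v=0$, so that $\|\bar v\|_\infty\le\omega$. Associate with it the element $F=y(1+\bar v)$ of $\mathbb V$. Take a second function $e^{v'}$, with corresponding $y'$, $\bar v'$ and $F'$, and assume $y'\le y$.

We have $y-y'=\int(F-F')$ and $y'(\bar v-\bar v')=F-F'-(y-y')(1+\bar v)$. By equivalence of norms on $\mathbb V$,
$$\|e^v-e^{v'}\|_2\le e^\omega\big(y-y'+y'\|\bar v-\bar v'\|_\infty\big)\le Ce^{2\omega}\|F-F'\|_2.$$

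For the converse, put $\Delta=y\min(1,\|v-v'\|_\infty)$. Pointwise,
$$|e^v-e^{v'}|\ge\tfrac12ye^{-\omega}\min(1,|v-v'|)\ge\tfrac12ye^{-\omega}\frac{|v-v'|}{\max(1,\|v-v'\|_\infty)}.$$
Hence $\|e^v-e^{v'}\|_2\ge ce^{-\omega}\Delta$. Also $y-y'\le\Delta$ and $y\|\bar v-\bar v'\|_\infty\le2(1+\omega)\Delta$. Therefore
$$\|F-F'\|_2\le3(1+\omega)\Delta\le Ce^{2\omega}\|e^v-e^{v'}\|_2.$$

The map $e^v\mapsto F$ thus distorts distances by a total factor of at most $Ce^{4\omega}$. The volume bound for covering numbers in $\mathbb V$ gives the result. ∎

### 6.5 The minimax lower bound

We use the standard hypercube construction. For $a\le2$ the perturbations are placed where the density vanishes, which is the source of the slower rates in Birgé (1986).

Let $\omega\ge0$ be smooth, nonzero and compactly supported in $(0,1)^d$, and let $\omega_I$ be its rescaling to $I$. Group into pairs the cubes of $\mathcal D_\nu$ contained in $\{x_1<1/2\}$, and choose one cube from each pair. With $Q=[1/2,1)^d$, put
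$$u=u_0+2^{-\nu\gamma}\sum_{I\text{ chosen}}\omega_I+t\,\omega_Q,$$
where $u_0=0$ if $a\le2$ and $u_0=1/2$ if $a>2$. For large $\nu$, there is a bounded $t\ge0$, independent of the choices, for which $\|u\|_a=1$.

The wavelet coefficients of the middle term at level $j$ are at most $C2^{-\nu\gamma}\min(1,2^{(\nu-j)(r+1)})\le C2^{-j\gamma}$. So all the densities $|u|^a$ belong to $\mathcal C(a,\gamma,p,R)$ when $R$ is large enough.

The squared Hellinger distance between two of them equals the number of differing choices multiplied by a fixed quantity of order $2^{-\nu(2\alpha+d)}$. Take $2^{\nu(2\alpha+d)}\asymp n$, with this quantity at most $1/n$. Assouad's lemma (Tsybakov 2009, Section 2.7.2) then bounds the maximal risk from below by $c2^{\nu d}/n\asymp\epsilon_n^2$. ∎
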